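\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}
\title{Uniformly Most Reliable Locally Repairable Codes with Locality $r\le\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a locally repairable code (LRC) of length $n$, dimension $k$ and locality $r$ uniformly most reliable if, for every $t$, no LRC with the same parameters corrects more patterns of $t$ erasures. The competing codes may be nonlinear and may use any alphabet and any arrangement of repair groups. Let $n_1=\lceil\frac{n}{r+1}\rceil$ and $n_2=n_1(r+1)-n$. First, the numbers of uncorrectable patterns of any LRC are bounded below in terms of a multigraph with $n_1$ vertices and $n_2$ edges. Then, for $n_1\ge n_2$, a single multigraph is shown to minimize all these bounds. Finally, the bounds are attained by an explicit linear code over a field of size at most $3^{n-n_1}$. Hence uniformly most reliable LRCs exist for every feasible $k$ whenever $r\le\sqrt n$. For suitable parameters, the distance-optimal code of Wang and Zhang fails on at least $2^{(1-o(1))\sqrt n}$ times as many patterns of minimum size as the new code. Some condition on the parameters is necessary: for $n=7r-4$, $k=6r-8$ and large $r$, no uniformly most reliable LRC exists.
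\end{abstract}

\section{Introduction}
A storage code should rebuild one lost symbol cheaply and should survive the loss of many symbols. Locally repairable codes address both requirements. In this paper an $(n,k,r)$ {\it locally repairable code} (LRC) is a set $\cC\subseteq Q^n$ of size $|Q|^k$, over a finite alphabet $Q$ with $|Q|\ge2$, in which every coordinate is a function of at most $r$ other coordinates. A coordinate together with the coordinates that repair it is a {\it repair group}. We write
\[
n_1=\left\lceil\frac{n}{r+1}\right\rceil,\qquad n_2=n_1(r+1)-n,
\]
so that $0\le n_2\le r$. Throughout, $n,k,r$ are integers with $1\le r<n$ and $1\le k\le n-n_1$. No LRC has a larger dimension.

Fault tolerance is usually measured by the minimum distance $d$. Gopalan et al. \cite{GHSY} proved that $d\le n-k-\lceil k/r\rceil+2$, and explicit codes meeting this bound for $(r+1)\mid n$ appear in \cite{SRKV,TB}. For other lengths, Wang and Zhang \cite{WZ} showed that it can pay to let the repair groups overlap. They determined the largest distance for $n_1>n_2$ and attained it with groups arranged in $n_1-n_2$ {\it sunflowers}, where the groups of a sunflower share one common coordinate. Khabbazian \cite{Kh} reduced the distance problem for all parameters to an extremal problem on multigraphs. He observed that every forest with nearly equal components gives the largest distance for $n_1>n_2$, and that the cycle does so for $n_1=n_2$.

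Thus many arrangements have the same distance. The distance, however, only tells us when data loss first becomes possible. A set $E\subseteq[n]=\{1,\dots,n\}$ of erased coordinates is {\it correctable} if the remaining coordinates determine the codeword. Let $F_{\cC}(t)$ be the number of uncorrectable sets of size $t$. If the symbols are erased independently with probability $p$, then data are lost with probability
\begin{equation}\label{EqLoss}
\sum_{t=d}^{n}F_{\cC}(t)\,p^t(1-p)^{n-t}.
\end{equation}
Once the repair groups are {\it prescribed}, all the numbers $F_{\cC}(t)$ are minimized by maximally recoverable codes \cite{CHL,BHH,GHJY}. See \cite{BG} for a survey and \cite{ML} for prescribed overlapping groups. That theory does not say which groups to prescribe, and different arrangements correct incomparable collections of patterns. This suggests the following notion.

\begin{definition}
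An $(n,k,r)$ LRC $\cC$ is uniformly most reliable if $F_{\cC}(t)\le F_{\cC'}(t)$ for every $t$ and every $(n,k,r)$ LRC $\cC'$ over any alphabet.
\end{definition}

Such a code has the largest distance, has the most information sets, and minimizes (\ref{EqLoss}) for every $p$. We ask whether it exists and how its repair groups are arranged. To our knowledge this question has not been considered before.

\subsection{Our Contribution}
Our first result holds for all parameters. For every LRC there is a multigraph with $n_1$ vertices and $n_2$ edges which bounds all the numbers $F_{\cC}(t)$ from below (Theorem \ref{ThmGraphBound}). Its vertices stand for repair groups, and its edges stand for coordinates shared by two groups.

The second result is the solution of the resulting extremal problem for $n_1\ge n_2$ (Theorem \ref{ThmChain}). One multigraph is best for all $t$ and all $k$. It consists of $n_1-n_2$ paths of nearly equal orders if $n_1>n_2$, and it is a cycle if $n_1=n_2$. An explicit linear code with these repair groups, which we call the {\it chain code}, attains the bounds. This gives our main theorem.

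\begin{theorem}\label{ThmMain}
Suppose $n_1\ge n_2$, which holds in particular if $r\le\sqrt n$. Then for every $1\le k\le n-n_1$ the chain code is a uniformly most reliable $(n,k,r)$ LRC. It can be taken over $\F_{2^{n-n_1}}$ if $n_1>n_2$, and over $\F_{3^{n-n_1}}$ if $n_1=n_2$.
\end{theorem}

There are two consequences for known codes. When $(r+1)\mid n$, maximally recoverable codes with disjoint groups are optimal among all codes with locality $r$ (Corollary \ref{CorMR}). On the other hand, the sunflower code of \cite{WZ} can be far from optimal. For $n=r^2+r+1$ and a suitable $k$, its probability of data loss as $p\to0$ exceeds that of the chain code by a factor of at least $2^{(1-o(1))\sqrt n}$ (Proposition \ref{PropCompare}).

The third result is that the hypothesis of Theorem \ref{ThmMain} cannot be dropped. For an infinite family of parameters with $n_2=n_1+4$, no code has both the largest distance and the most information sets (Theorem \ref{ThmNone}).

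\subsection{Related Work}
The closest works are \cite{WZ} and \cite{Kh}. Our passage to multigraphs uses a covering operation from the former and a degree reduction from the latter. There these operations are shown not to decrease the distance. We show that they improve every one of the counts. The main work is then to compare multigraphs, including those that the distance cannot distinguish.

Mazumdar \cite{Maz} determined the capacity of LRCs on the binary erasure channel, which is the asymptotic counterpart of our question for fixed $r$. Kadekodi et al. \cite{KSCM} compared the reliability of several particular LRCs from a practical viewpoint.

The term ``uniformly most reliable'' is borrowed from network reliability \cite{Boe}, where optimal graphs may also fail to exist \cite{MCPP}. Coefficientwise comparison of graph polynomials is a known method there \cite{Kel,KL}. One of our four graph operations is the reverse of an operation studied by Kelmans \cite{Kel} and, for trees, by Csikv\'ari \cite{Csi}. Our comparison of one cycle with several is related to the theorem of Simchi-Levi and Wei \cite{SW} that a long chain has expected sales at least those of several short chains in flexible manufacturing. The quantity compared here is different, and we prove all the inequalities we need.

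\subsection{Organization}
Section \ref{SecLayout} introduces layouts and an order on them. Section \ref{SecBound} proves the general bound, and Section \ref{SecExplicit} optimizes it for $n_1\ge n_2$. Section \ref{SecCode} constructs the codes, compares them with earlier ones and states the nonexistence result. Section \ref{SecConcl} concludes. The longer proofs are in the appendices.

\section{Layouts and Erasure Patterns}\label{SecLayout}

\subsection{The Deficiency}
Let $\cR=(R_1,\dots,R_N)$ be a family of subsets, called {\it groups}, of a finite set $\Omega$ of {\it coordinates}. For $J\subseteq[N]$ put $R_J=\cup_{i\in J}R_i$. A coordinate is {\it private} if it lies in exactly one group, and {\it idle} if it lies in none.

\begin{definition}
The deficiency of a pattern $E\subseteq\Omega$ is
\begin{equation}\label{EqDef}
\delta_{\cR}(E)=\max_{J\subseteq[N]}\big(|J|-|R_J\cap E|\big).
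\end{equation}
The number of patterns with $|E|=t$ and $\delta_{\cR}(E)\ge j$ is denoted by $D_{\cR}(t,j)$. A layout is a family of $n_1$ subsets of $[n]$, each of size $r+1$.
\end{definition}

The {\it generic matrix} $H$ of $\cR$ has rows indexed by $[N]$ and columns indexed by $\Omega$. Its entries in the positions $(i,x)$ with $x\in R_i$ are independent indeterminates over $\mathbb{Q}$, and its other entries are zero. Let $H_E$ consist of the columns in $E$. The rank of $H_E$ is the size of a largest matching between the groups and their elements in $E$ \cite{Edm}. Hence the defect form of Hall's theorem \cite{LP} gives
\begin{equation}\label{EqRank}
\delta_{\cR}(E)=N-\rank H_E .
\end{equation}
So the deficiency counts the local checks that are wasted on $E$. One more erasure lowers it by $0$ or $1$.

\subsection{Comparison of Layouts}
For families on the same set $\Omega$, we write $\cR'\preceq\cR$ if $D_{\cR'}(t,j)\le D_{\cR}(t,j)$ for all $t$ and $j$. Give each pattern the {\it weight} $p^{|E|}s^{|\Omega|-|E|}z^{\delta_{\cR}(E)}$, where $p,s,z$ are variables, and let $Z_{\cR}$ be the sum of all the weights. Then
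\begin{equation}\label{EqTail}
\frac{Z_{\cR}-(p+s)^{|\Omega|}}{z-1}=\sum_{t\ge0}\sum_{j\ge1}D_{\cR}(t,j)\,p^ts^{|\Omega|-t}z^{j-1}.
\end{equation}
Inequalities between polynomials are always meant {\it coefficientwise}. Thus $\cR'\preceq\cR$ if and only if $(Z_{\cR}-Z_{\cR'})/(z-1)\ge0$. The polynomial $Z$ is multiplicative over families on disjoint sets.

\begin{example}\label{ExSmall}
Let $n=10$ and $r=3$, and consider the layouts
\[
\{1,2,3,4\},\{1,5,6,7\},\{1,8,9,10\}\qquad\text{and}\qquad\{1,2,3,4\},\{4,5,6,7\},\{7,8,9,10\}.
\]
The first is the sunflower used in \cite{WZ}. Three triples have deficiency $2$ in it, namely $\{2,3,4\}$, $\{5,6,7\}$ and $\{8,9,10\}$. In the second layout only $\{1,2,3\}$ and $\{8,9,10\}$ do. For $k=6$ both layouts support codes with the largest possible distance $d=3$. The results below show that the second allows one uncorrectable triple fewer, and that no $(10,6,3)$ LRC has fewer than two.
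\end{example}

\section{Lower Bounds on the Number of Uncorrectable Patterns}\label{SecBound}
We pass first from a code to a layout, and then from the layout to a multigraph.

\subsection{From a Code to a Layout}
Let $\cC_S$ denote the projection of $\cC$ onto the coordinates in $S$. The next lemma uses the greedy choice of regenerating sets from \cite{WZ}.

\begin{lemma}\label{LemProj}
For every $(n,k,r)$ LRC $\cC\subseteq Q^n$ there is a layout $\cR$ such that
\begin{equation}\label{EqProj}
|\cC_{[n]\setminus E}|\le|Q|^{\,n-|E|-\delta_{\cR}(E)}\qquad\text{for all }E\subseteq[n].
\end{equation}
\end{lemma}
\begin{proof}
For $i=1,\dots,n_1$ in turn, choose $x_i\notin R_1\cup\dots\cup R_{i-1}$ and a set $R_i\ni x_i$ of size $r+1$ such that $R_i\setminus\{x_i\}$ determines the coordinate $x_i$. This is possible because $(n_1-1)(r+1)<n$.

Fix $J\subseteq[n_1]$ and put $S=([n]\setminus E)\cup R_J$. Since $R_i$ contains no $x_{i'}$ with $i'>i$, the coordinates $x_i$, $i\in J$, can be computed one after another from the rest of $S$. Hence
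\[
|\cC_{[n]\setminus E}|\le|\cC_S|\le|Q|^{|S|-|J|}=|Q|^{\,n-|E|+|R_J\cap E|-|J|}.
\]
Choosing the best $J$ proves (\ref{EqProj}).
\end{proof}

\subsection{From a Layout to a Multigraph}
For a coordinate $x$ let $I(x)=\{i:x\in R_i\}$.

\begin{lemma}\label{LemExchange}
Suppose $\cR$ and $\cR'$ differ only at two coordinates $e,f$, and that $(I(e),I(f))$ equals $(A\cup B,A\cap B)$ in $\cR$ and $(A,B)$ in $\cR'$. Then $\cR'\preceq\cR$.
\end{lemma}
\begin{proof}
Every set $J$ of indices satisfies
\begin{equation}\label{EqInd}
\mathbf 1_{J\cap A\ne\emptyset}+\mathbf 1_{J\cap B\ne\emptyset}\ \ge\ \mathbf 1_{J\cap(A\cup B)\ne\emptyset}+\mathbf 1_{J\cap A\cap B\ne\emptyset}.
\end{equation}
Fix $E_0\subseteq\Omega\setminus\{e,f\}$. It has the same deficiency $\delta_0$ in both families. By (\ref{EqDef}) and (\ref{EqInd}), the deficiency of $E_0\cup\{e,f\}$ in $\cR'$ is at most that in $\cR$.

It remains to compare the two patterns $E_0\cup\{e\}$ and $E_0\cup\{f\}$, which have equal sizes. Let $J_0$ be the set of all $i$ such that the $i$th unit vector is outside the column space of $H_{E_0}$. A column of new indeterminates lies in this space exactly when its support misses $J_0$. So $E_0\cup\{x\}$ has deficiency $\delta_0-1$ if $I(x)$ meets $J_0$, and deficiency $\delta_0$ otherwise. By (\ref{EqInd}) with $J=J_0$, the smaller value occurs at least as often in $\cR'$ as in $\cR$.
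\end{proof}

If every coordinate lies in at most two groups, the family defines a loopless multigraph. Its vertices are the groups, and its edges are the coordinates lying in two groups. Conversely, let $G$ be a loopless multigraph with $n_1$ vertices and $n_2$ edges. Give each vertex $v$ a set of $r+1-\deg v\ge1$ private coordinates, and let $R_v$ consist of these and the edges at $v$. There are $n$ coordinates in all, so this is a layout. We denote it by $G$ as well.

\begin{lemma}\label{LemGraph}
For every layout $\cR$ there is a loopless multigraph $G$ with $n_1$ vertices and $n_2$ edges such that $G\preceq\cR$.
\end{lemma}
\begin{proof}
We have $\sum_x|I(x)|=n+n_2$. If some $f$ is idle, then some $e$ has $|I(e)|\ge2$. Split $I(e)$ into two disjoint nonempty sets $A,B$ and apply Lemma \ref{LemExchange}.

If no coordinate is idle, then at most $n_2\le r$ coordinates lie in several groups, so every group has a private coordinate. Suppose $|I(e)|\ge3$. Take $i\in I(e)$ and a private coordinate $f$ of $R_i$. Write $I(e)=A\cup B$ with $A\cap B=\{i\}$ and $|A|,|B|\ge2$, and apply Lemma \ref{LemExchange}.

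Both steps preserve the sizes of the groups and decrease $\sum_x|I(x)|^2$. The process therefore ends with $|I(x)|\in\{1,2\}$ for all $x$, and then there are exactly $n_2$ edges.
\end{proof}

\subsection{A Multigraph Based Bound}

\begin{theorem}\label{ThmGraphBound}
For every $(n,k,r)$ LRC $\cC$ there is a loopless multigraph $G$ with $n_1$ vertices and $n_2$ edges such that
\[
F_{\cC}(t)\ge D_G(t,\,n-k+1-t)\qquad\text{for all }t.
\]
\end{theorem}
\begin{proof}
By (\ref{EqProj}), a pattern of size $t$ with $\delta_{\cR}(E)\ge n-k+1-t$ is uncorrectable. Now apply Lemma \ref{LemGraph}.
\end{proof}

To evaluate the bound, consider the spanning subgraph formed by the erased edges. Call one of its components {\it clean} if it is a tree and none of its vertices has an erased private coordinate.

\begin{lemma}\label{LemClean}
If every coordinate lies in at most two groups, then $\delta(E)$ is the number of clean components. Consequently, for the layout of a multigraph $G$,
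\begin{equation}\label{EqExpansion}
Z_G=\sum_{U}\sum_{T}(z-1)^{|U|-|T|}\,p^{|T|}s^{|R_U|-|T|}(p+s)^{n-|R_U|},
\end{equation}
where $U$ runs over the vertex sets and $T$ over the acyclic sets of edges inside $U$. Here $|R_U|=(r+1)|U|-m(U)$, and $m(U)$ is the number of edges inside $U$.
\end{lemma}
\begin{proof}
A largest matching of groups to erased coordinates can be found in each component separately. A spanning tree with any chosen root matches every vertex except the root. If the component has a further erased coordinate, we place the root at a group containing it and match all vertices. Otherwise the component is clean, and it has one erased coordinate fewer than it has vertices. This proves the first claim.

It follows that $z^{\delta(E)}$ is the sum of $(z-1)^{|\mathcal A|}$ over all sets $\mathcal A$ of clean components. Such a set is the same as a pair $(U,T)$ with $E\cap R_U=T$, and then $|\mathcal A|=|U|-|T|$. Summing over $E$ gives (\ref{EqExpansion}).
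\end{proof}

\section{Explicit Bound for the Case $n_1\ge n_2$}\label{SecExplicit}

\subsection{Four Improving Operations}
Let $P_a$ and $C_a$ be the path and the cycle with $a$ vertices. Thus $P_1$ is an isolated vertex and $C_2$ is a double edge. As families of $(r+1)$-sets, they have $ar+1$ and $ar$ coordinates respectively.

\begin{proposition}\label{PropMoves}
Let $G$ be a loopless multigraph with $n_1$ vertices and $n_2$ edges. Let $G'$ arise from $G$ by replacing an edge $wu$ with an edge $wv$. Then $G'\preceq G$ in each of the following cases.
\begin{itemize}
\item[(i)] The edge $wu$ lies on a cycle, and $v$ is an end of a path component.
\item[(ii)] The vertices $w$ and $v$ are ends of components $P_a$ and $P_b$ respectively, and $a\ge b+2$.
\item[(iii)] We have $\deg u\ge3$ and $\deg v=1$, the vertices $u,v$ are joined by a path whose inner vertices have degree $2$, and $wu$ is not on this path.
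\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{AppMoves}.
\end{proof}

\begin{proposition}\label{PropCycles}
If $G'$ arises from $G$ by replacing two components $C_a$ and $C_b$ with $C_{a+b}$, then $G'\preceq G$.
\end{proposition}
\begin{proof}
See Appendix \ref{AppCycles}.
\end{proof}

\subsection{The Optimal Layout}
If $n_1>n_2$, put $\mu=n_1-n_2$ and write $n_1=\lambda\mu+\nu$ with $0\le\nu<\mu$, as in \cite{WZ}.

\begin{definition}
For $n_1>n_2$, the chain layout $G^*$ is the disjoint union of $\nu$ copies of $P_{\lambda+1}$ and $\mu-\nu$ copies of $P_\lambda$. For $n_1=n_2$, it is $C_{n_1}$.
\end{definition}

Note that $n_1=n_2$ implies $n_1\ge2$, since $n>r$.

\begin{theorem}\label{ThmChain}
If $n_1\ge n_2$, then $G^*\preceq\cR$ for every layout $\cR$. Hence every $(n,k,r)$ LRC with $n_1\ge n_2$ satisfies
\begin{equation}\label{EqMainBound}
F_{\cC}(t)\ge D_{G^*}(t,\,n-k+1-t)\qquad\text{for all }t.
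\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{LemGraph} we may start from a multigraph. Apply operations (i) and (iii) of Proposition \ref{PropMoves} as long as possible. Operation (i) decreases the number of components. Operation (iii) preserves that number and decreases the number of leaves. So the process stops, say at $G$.

If a component of $G$ has a leaf, walk from it through vertices of degree $2$. Since (iii) does not apply, the walk ends at another leaf. Hence every component is a path or has minimum degree at least $2$. A component of the second kind contains a cycle. Since (i) does not apply, the two kinds do not both occur.

If $n_1>n_2$, some component is a tree, so all components are paths and there are $\mu$ of them. Operation (ii) replaces $P_a$ and $P_b$ with $P_{a-1}$ and $P_{b+1}$. Repeating it leads to $G^*$.

If $n_1=n_2$, the components cannot all be paths. So every degree is at least $2$, and the degree sum forces every degree to equal $2$. Thus $G$ is a union of cycles, and Proposition \ref{PropCycles} leads to $G^*$.

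The bound (\ref{EqMainBound}) now follows from Theorem \ref{ThmGraphBound}.
\end{proof}

The bound is easy to compute. Since $Z$ is homogeneous in $(p,s)$ of known degree, it is determined by its restriction to $p+s=1$. Put
\begin{equation}\label{EqNotation}
y=p+sz,\qquad\eta=ps^{r-1},\qquad\tau=1+\eta+(z-1)s^r .
\end{equation}

\begin{proposition}\label{PropFormula}
Let the sequences $(L_a)$ and $(V_a)$ satisfy the recurrence $x_a=\tau x_{a-1}-\eta y\,x_{a-2}$, with
\[
L_0=1,\quad L_1=1+(z-1)s^{r+1},\qquad V_0=2,\quad V_1=\tau.
\]
For $p+s=1$ we have $Z_{P_a}=L_a$ and $Z_{C_a}=V_a-\eta^a$.
\end{proposition}
\begin{proof}
Put $\xi=(z-1)s^{r+1}$ and $\beta=\frac1s\big(1+\frac{p}{s(z-1)}\big)$. If $T$ ran over all sets of edges inside $U$, the sum (\ref{EqExpansion}) would be $\sum_U\xi^{|U|}\beta^{m(U)}$. For a path all these sets are acyclic. For $C_a$ exactly one term has to be removed, and it equals $\eta^a$. With the transfer matrix
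\[
M=\begin{pmatrix}1&1\\ \xi&\xi\beta\end{pmatrix},
\]
the sum $\sum_U\xi^{|U|}\beta^{m(U)}$ is the upper left entry of $M^{a+1}$ for $P_a$, and it is $\tr M^a$ for $C_a$. Since $\tr M=\tau$ and $\det M=\eta y$, the Cayley--Hamilton theorem gives the recurrence.
\end{proof}

Thus $Z_{G^*}$ equals $L_{\lambda+1}^{\nu}L_\lambda^{\mu-\nu}$ or $V_{n_1}-\eta^{n_1}$, and the right side of (\ref{EqMainBound}) can be read off from (\ref{EqTail}).

\section{Code Construction}\label{SecCode}

\subsection{An Explicit Construction When $n_1\ge n_2$}
We say that an $n_1\times n$ matrix $W$ over $\F_q$ {\it realizes} a multigraph layout $G$ if its $i$th row has support $R_i$ and $\rank W_E=n_1-\delta_G(E)$ for all $E$. Every $G$ is realized over a large enough prime field. Indeed, we can specialize the generic matrix so that its finitely many nonzero minors stay nonzero.

For $G^*$ a small field suffices. Let $\vec v_1,\dots,\vec v_{n_1}$ be the unit vectors, and orient each path or the cycle. Give a private coordinate of $R_i$ the column $\vec v_i$, and give an edge from $i$ to $i'$ the column $\vec v_i-\vec v_{i'}$. If $G^*$ is a cycle, take $q\ge3$ and change the column of one edge to $\vec v_i-\theta\vec v_{i'}$ with $\theta\ne0,1$. Call this matrix $W^*$.

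A vector in the left kernel of $W^*_E$ is determined on each component of the erased subgraph by its value at one vertex. This value is free on a clean component. It is forced to be zero by an erased private coordinate, and also by a fully erased cycle since $\theta\ne1$. By Lemma \ref{LemClean}, $W^*$ realizes $G^*$.

We add the global redundancy with linearized polynomials, following \cite{SRKV,WZ}.

\begin{construction}\label{Cnst}
Let $W$ realize $G$ over $\F_q$. Every group has a private coordinate, so the kernel of $W$ has dimension $n-n_1$. Let $\omega_1,\dots,\omega_n$ be the columns of a generator matrix of this kernel, regarded as elements of $\F_{q^{n-n_1}}$. Define
\[
\cC(W)=\Big\{\big(f(\omega_1),\dots,f(\omega_n)\big):\ f(X)=\sum_{i=0}^{k-1}a_iX^{q^i},\ a_i\in\F_{q^{n-n_1}}\Big\}.
\]
The {\it chain code} is $\cC(W^*)$.
\end{construction}

\begin{proposition}\label{PropCode}
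If $W$ realizes $G$, then $\cC(W)$ is a linear $(n,k,r)$ LRC, and its projection onto $[n]\setminus E$ has dimension $\min\{k,\ n-|E|-\delta_G(E)\}$. In particular,
\[
F_{\cC(W)}(t)=D_G(t,\,n-k+1-t)\qquad\text{for all }t.
\]
\end{proposition}
\begin{proof}
Each $f$ is $\F_q$-linear, so the rows of $W$ are parity checks of $\cC(W)$. They have weight $r+1$ and cover all coordinates, which gives locality $r$.

The vectors of $\ker W$ supported in $E$ form a space of dimension $|E|-\rank W_E$. Hence the $\F_q$-span of $\{\omega_x:x\notin E\}$ has dimension
\[
\rho=(n-n_1)-(|E|-\rank W_E)=n-|E|-\delta_G(E).
\]
A square Moore matrix of $\F_q$-independent elements is nonsingular \cite{LN}. Therefore the matrix $(\omega_x^{q^i})$, with $0\le i<k$ and $x\notin E$, has rank $\min\{k,\rho\}$. For $E=\emptyset$ this rank is $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
By Proposition \ref{PropCode}, the chain code meets (\ref{EqMainBound}) with equality for every $t$. We may take $q=2$ for paths and $q=3$ for the cycle. Finally, if $n\ge r^2$ then $n>(r-1)(r+1)$, so $n_1\ge r\ge n_2$.
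\end{proof}

\begin{remark}
For $n_1\ge n_2$ the chain code remains optimal when the decoder is allowed to guess. With equiprobable codewords, maximum likelihood decoding succeeds on $E$ with probability $|\cC_{[n]\setminus E}|/|\cC|$. By Lemma \ref{LemProj}, Theorem \ref{ThmChain} and Proposition \ref{PropCode}, the chain code maximizes the average of this quantity over the patterns of each size, among all $(n,k,r)$ LRCs over its own alphabet.
\end{remark}

\subsection{Comparison with Known Codes}

\subsubsection{Maximally recoverable codes}
Let $(r+1)\mid n$. A linear $(n,k,r)$ LRC with $n_1$ disjoint repair groups of size $r+1$ is {\it maximally recoverable} if it corrects one erasure in each group together with any $n-k-n_1$ further erasures \cite{BHH,GHJY}.

\begin{corollary}\label{CorMR}
If $(r+1)\mid n$, then every such maximally recoverable code, over any field, is uniformly most reliable.
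\end{corollary}
\begin{proof}
Here $n_2=0$, and $\delta_{G^*}(E)$ is the number of groups missed by $E$. The defining property says that $E$ is correctable whenever $|E|-(n_1-\delta_{G^*}(E))\le n-k-n_1$. So equality holds in (\ref{EqMainBound}).
\end{proof}

\subsubsection{The code of Wang and Zhang}
The layout in \cite{WZ} has a sunflower in place of each path of $G^*$. If $n_1\ge2n_2$, each component has at most two groups, and the two layouts coincide. With large components they behave very differently.

\begin{proposition}\label{PropCompare}
Let $3\le n_1\le r+1$ and $2\le j\le n_1-1$, and put $n=n_1r+1$ and $k=j(r-1)+2$. Both the chain code and the code of \cite{WZ} have distance $d=(n_1-j)r$. The chain code has exactly $n_1-j+1$ uncorrectable patterns of size $d$, whereas the code of \cite{WZ} has at least $\binom{n_1}{j}$.
\end{proposition}
\begin{proof}
Here $n_2=n_1-1$, so the layouts are one path and one sunflower. The distance formula of \cite{WZ} gives $n-k+1-j=d$ for the sunflower code. In that code any $j$ groups cover $jr+1=n-d$ coordinates, whose rank is at most $j(r-1)+1<k$. This gives $\binom{n_1}{j}$ uncorrectable patterns of size $d$.

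By Theorem \ref{ThmMain} the chain code has distance at least $d$. A pattern $E$ of size $d$ is uncorrectable for it exactly when $|J|-|R_J\cap E|\ge j$ for some $J$. In that case $|J|\ge j$ and
\[
jr+1\ge|R_J\setminus E|\ge|R_J|-|J|+j\ge|J|(r-1)+1+j,
\]
where the last inequality is strict unless $J$ is a subpath. Since $r\ge2$, it follows that $J$ is a subpath with $j$ vertices and $E=[n]\setminus R_J$. There are $n_1-j+1$ such subpaths, and each gives an uncorrectable pattern.
\end{proof}

Take $n_1=r+1$ and $j=\lceil n_1/2\rceil$. As $p\to0$, the ratio of the two loss probabilities (\ref{EqLoss}) tends to a limit which is at least $\binom{n_1}{j}/(n_1-j+1)=2^{(1-o(1))\sqrt n}$. The case $r=n_1=3$, $j=2$ is Example \ref{ExSmall}.

\subsection{A Limit on Uniform Optimality}
By Theorem \ref{ThmGraphBound} and Proposition \ref{PropCode}, for all parameters the least possible value of $F_{\cC}(t)$ is $\min_GD_G(t,n-k+1-t)$. When $n_1<n_2$, the best multigraph can depend on $t$.

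\begin{theorem}\label{ThmNone}
Let $r$ be sufficiently large, $n=7r-4$ and $k=6r-8$, so that $n_1=7$ and $n_2=11$. No $(n,k,r)$ LRC minimizes both $F_{\cC}(r-1)$ and $F_{\cC}(n-k)$, and the minimum of $F_{\cC}(r-1)$ is zero. In particular, no uniformly most reliable $(n,k,r)$ LRC exists.
\end{theorem}
\begin{proof}
See Appendix \ref{AppNone}.
\end{proof}

\section{Conclusions}\label{SecConcl}
We asked whether one LRC can correct the largest possible number of erasure patterns of every size. For $n_1\ge n_2$, and hence for $r\le\sqrt n$, the answer is yes. The repair groups should overlap in paths of nearly equal orders, or in one cycle, and this choice does not depend on the dimension. For $n_2=n_1+4$ the answer can be no. We have not settled the cases $n_2-n_1\in\{1,2,3\}$, and we have not tried to minimize the field size.

\appendices

\section{Proof of Proposition \ref{PropMoves}}\label{AppMoves}
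All three operations replace one coordinate of the group $R_w$ by another. We first describe how $Z$ depends on a single group. We write $Y+x$ for $Y\cup\{x\}$, and $\cR+R$ for the family $\cR$ with one more group $R$.

Fix a family $\cR$ on $\Omega$ with generic matrix $H$, and a pattern $E$. Let $\mathcal V$ be the space of vectors in $\ker H$ that are supported in $E$. By (\ref{EqRank}), $\dim\mathcal V=|E|-N+\delta(E)$. A coordinate is {\it known} if all vectors of $\mathcal V$ vanish there, and a set is known if all its elements are. So a coordinate is known when it is not erased or can be recovered from the generic local checks. We use three facts.

\begin{itemize}
\item[(K1)] Adding a group $R$ raises $\delta(E)$ by one if $R$ is known, and leaves it unchanged otherwise. Known coordinates remain known.
\item[(K2)] Removing an unknown coordinate from $E$ leaves $\delta(E)$ unchanged. Known coordinates remain known.
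\item[(K3)] Suppose $e\in E$ is a private coordinate of $R$. Deleting both $R$ and $e$ changes neither the deficiency nor which other coordinates are known. Moreover, $e$ is known exactly when $R\setminus\{e\}$ is known after the deletion.
\end{itemize}

For (K1), a check with new indeterminate coefficients vanishes on $\mathcal V$ exactly when $R$ is known, and otherwise it cuts out a hyperplane of $\mathcal V$. In (K2), $\mathcal V$ is again replaced by a hyperplane, while $|E|$ drops by one. In (K3), the check of $R$ only expresses the entry at $e$ as a generic combination of the other entries in $R$.

For $Y\subseteq\Omega$, let $K_{\cR}(Y)$ be the total weight of the patterns for which $Y$ is known. By (K1), $Z_{\cR+R}=Z_{\cR}+(z-1)K_{\cR}(R)$. Hence
\begin{equation}\label{EqSwitch}
\frac{Z_{\cR+(Y+e)}-Z_{\cR+(Y+f)}}{z-1}=K_{\cR}(Y+e)-K_{\cR}(Y+f).
\end{equation}
We must show that the right side is nonnegative in the relevant situations.

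\begin{lemma}\label{LemUnerase}
For all $X,Y\subseteq\Omega$ we have $(p+s)^{|X|}K(Y\cup X)\ge s^{|X|}K(Y)$. Consequently, if $X'$ is a set of $|X|$ idle coordinates outside $X\cup Y$, then $K(Y\cup X)\ge K(Y\cup X')$.
\end{lemma}
\begin{proof}
By (K2), the map $E\mapsto E\setminus\{x\}$ sends the patterns with $Y$ known and $x$ unknown injectively to patterns with $Y+x$ known, and it preserves the deficiency. Hence
\[
s\big(K(Y)-K(Y+x)\big)\le pK(Y+x).
\]
This is the first claim for $X=\{x\}$, and iteration gives it in general. For the second claim, apply the first on the set $\Omega\setminus X'$. An idle coordinate contributes the factor $s$ if it is required to be known, and the factor $p+s$ otherwise.
\end{proof}

The next lemma is the key step. It shows that an inequality between two sets survives when a group is attached to each of them.

\begin{lemma}\label{LemStep}
Let $\cR$ be a family on a disjoint union $\Omega_1\cup\Omega_2$, with each group inside $\Omega_1$ or inside $\Omega_2$. Let $X,Y\subseteq\Omega_1$ and $X'\subseteq\Omega_2$ satisfy $K_{\cR}(Y\cup X)\ge K_{\cR}(Y\cup X')$. Adjoin two new coordinates $e,f$, and put $R=X+e$ and $R'=X'+f$. For a family $\cS$ on the enlarged set, write $\partial(\cS)=K_{\cS}(Y+e)-K_{\cS}(Y+f)$. Then
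\[
\partial(\cR)=0,\qquad\partial(\cR+R+R')\ge0,\qquad\partial(\cR+R)+\partial(\cR+R')\ge0 .
\]
\end{lemma}
\begin{proof}
Consider the part of $\cR$ on $\Omega_1$ and the patterns for which $Y$ is known. Let $A$ be the total weight of those with $X$ known, and $B$ that of the others. For the part on $\Omega_2$, let $A'$ be the total weight of the patterns with $X'$ known, and $B'$ that of the others. The hypothesis reads $A(A'+B')\ge(A+B)A'$, that is,
\[
AB'-A'B\ge0 .
\]

Each of the four families splits into a part on $\Omega_1+e$ and a part on $\Omega_2+f$. In the first part, let $\alpha$ and $\gamma$ be the total weights of the patterns with $Y$ known and with $e$ known or unknown, respectively. Define $\alpha'$ and $\gamma'$ in the same way for $f$ in the second part, with no condition on $Y$. Then $\partial=\alpha\gamma'-\alpha'\gamma$.

If $R$ is absent, then $\alpha=s(A+B)$ and $\gamma=p(A+B)$.

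Suppose $R$ is present. By (K3), the patterns containing $e$ contribute $pA$ to $\alpha$ and $pB$ to $\gamma$. The patterns not containing $e$ contribute only to $\alpha$. By (K1), those for which $Y$ was already known without $R$ contribute $s(zA+B)$. With $y=p+sz$ we obtain
\[
\alpha\ge yA+sB,\qquad\gamma=pB .
\]
The same formulas hold for $\alpha'$ and $\gamma'$. There the inequality is an equality, because the condition on $Y$ is absent.

Therefore $\partial(\cR)=0$, and
\begin{align*}
\partial(\cR+R+R')&\ge(yA+sB)\,pB'-(yA'+sB')\,pB=py\,(AB'-A'B),\\
\partial(\cR+R)&\ge(yA+sB)\,p(A'+B')-s(A'+B')\,pB=py\,A(A'+B'),\\
\partial(\cR+R')&=s(A+B)\,pB'-(yA'+sB')\,p(A+B)=-py\,A'(A+B).
\end{align*}
The right sides of the last two lines add up to $py\,(AB'-A'B)\ge0$.
\end{proof}

A {\it trail} of length $\ell\ge0$ is a sequence $e_0,R_1,e_1,\dots,R_\ell,e_\ell$ of distinct coordinates and distinct groups with $e_{i-1},e_i\in R_i$. If $\ell\ge1$, we also require $e_0$ to be private. An {\it end coordinate} of $P_b$ is a private coordinate of one of its end groups. We let $P_0$ consist of one idle coordinate, which is its end coordinate.

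\begin{lemma}\label{LemTrail}
Consider a family of $(r+1)$-sets in which every coordinate lies in at most two groups. Suppose it is the disjoint union of a family on $\Omega_1$ and a path $P_b$, $b\ge0$, with end coordinate $f$. Let $Y\subseteq\Omega_1$. Suppose a trail in $\Omega_1$ starts at $e$, and either ends in $Y$ or has length at least $b$. Then $K(Y+e)\ge K(Y+f)$.
\end{lemma}
\begin{proof}
We use induction on $b$. The claim is trivial if $e\in Y$, and for $b=0$ it follows from Lemma \ref{LemUnerase}. In the remaining case $b\ge1$, and the trail $e,R_1,e_1,\dots$ has positive length.

Write $R_1=X+e$, and let $X'+f$ be the group containing $f$. Let $f_1\in X'$ be the coordinate shared with the next group of the path, or any element of $X'$ if $b=1$. Delete these two groups and the coordinates $e,f$, and call the result $\cR$. The $r-1$ coordinates of $X'\setminus\{f_1\}$ are idle in $\cR$. Deleting them too gives a family $\cR^-$.

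In $\cR^-$ we have a path $P_{b-1}$ with end coordinate $f_1$, and the rest of the trail starts at $e_1$. By Lemma \ref{LemUnerase} and the induction hypothesis,
\begin{align*}
K_{\cR}(Y\cup X)&=(p+s)^{r-1}K_{\cR^-}(Y\cup X)\ge s^{r-1}K_{\cR^-}(Y+e_1)\\
&\ge s^{r-1}K_{\cR^-}(Y+f_1)=K_{\cR}(Y\cup X').
\end{align*}
The claim is now the inequality $\partial(\cR+R+R')\ge0$ of Lemma \ref{LemStep}.
\end{proof}

We turn to Proposition \ref{PropMoves}. Let $e$ be the coordinate of the edge $wu$, let $f$ be a private coordinate of $v$, and write $R_w=Y+e$. The layout $G'$ is obtained by replacing this group with $Y+f$.

{\bf Cases (i) and (ii).} Delete the group $R_w$, keeping all coordinates. In case (i), going around the cycle from $e$ gives a trail that ends at the other cycle edge at $w$, and this edge belongs to $Y$. In case (ii), going along what remains of $P_a$ gives a trail from $e$ of length $a-1\ge b$. In both cases Lemma \ref{LemTrail} and (\ref{EqSwitch}) give $G'\preceq G$.

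{\bf Case (iii).} Let the path be $u=u_1,\dots,u_b=v$, where $b\ge2$. The degree conditions imply that $w$ is not on it. Let $\Lambda$ consist of the edges of the path and the private coordinates of $u_2,\dots,u_{b-1}$. Put
\[
R=R_u\setminus\Lambda=X+e,\qquad R'=R_v\setminus\Lambda=X'+f,
\]
where $|X|=|X'|=r-1$. Let $\cR$ consist of the groups of all vertices other than $w,u_1,\dots,u_b$. Take $\Omega_2=X'$ and $\Omega_1=[n]\setminus(\Lambda\cup X'\cup\{e,f\})$. The coordinates of $X'$ are idle in $\cR$, so the hypothesis of Lemma \ref{LemStep} holds by Lemma \ref{LemUnerase}.

We split $(Z_G-Z_{G'})/(z-1)$ according to the set $E_0=E\cap\Lambda$.

Suppose first that $E_0$ contains all edges of the path. Then $u$ and $v$ lie in the same component of the erased subgraph. By Lemma \ref{LemClean}, interchanging $e$ and $f$ turns each such pattern of $G$ into a pattern of $G'$ with the same weight. So $E_0$ contributes zero.

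Otherwise the unerased edges cut the path into at least two segments. Call a segment {\it intact} if none of its vertices has a private coordinate in $E_0$. Let $c$ be the number of intact segments other than the first and the last. Form $\cS$ from $\cR$ by adding $R$ if the first segment is intact, and adding $R'$ if the last segment is intact.

When counting clean components, we may contract an intact end segment to its end vertex. An end segment that is not intact may be deleted. Indeed, an erased edge leading to it prevents the component at its other end from being clean, just as an erased private coordinate does. Hence, for all $E_1\subseteq[n]\setminus\Lambda$,
\[
\delta_G(E_0\cup E_1)=c+\delta_{\cS+(Y+e)}(E_1),\qquad
\delta_{G'}(E_0\cup E_1)=c+\delta_{\cS+(Y+f)}(E_1).
\]
By (\ref{EqSwitch}), the contribution of $E_0$ is $p^{|E_0|}s^{|\Lambda|-|E_0|}z^c\,\partial(\cS)$.

If both end segments are intact, or neither is, this is nonnegative by Lemma \ref{LemStep}. The remaining sets $E_0$ are paired by the reflection of the path. The reflection preserves $|E_0|$ and $c$, and it interchanges $\cS=\cR+R$ with $\cS=\cR+R'$. By the last inequality of Lemma \ref{LemStep}, each pair has a nonnegative total contribution. Thus $G'\preceq G$. \qed

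\section{Proof of Proposition \ref{PropCycles}}\label{AppCycles}
We set $p+s=1$ and use the notation (\ref{EqNotation}). Call an expression {\it $h$-positive} if it equals $(z-1)\Pi$, where $\Pi$ is a polynomial in $p,s,z$ with nonnegative coefficients and of degree at most $h$ in $(p,s)$. Multiplying the terms of $\Pi$ by powers of $p+s$ makes it homogeneous of degree $h$ and keeps it nonnegative. Put $c_a=V_a-\eta^a$. Since $Z$ is multiplicative, it suffices to show that $c_ac_b-c_{a+b}$ is $(a+b)r$-positive.

Assume $a\ge b$. Since $V_a=\tr M^a$ and $\det M=\eta y$, we have $V_aV_b=V_{a+b}+(\eta y)^bV_{a-b}$. Substituting $V_i=c_i+\eta^i$ gives
\begin{equation}\label{EqCycleId}
c_ac_b-c_{a+b}=\eta^b\,(y^bc_{a-b}-c_a)+\eta^a\,(y^bc_0-c_b).
\end{equation}
Here $c_0=1$. Also, $c_1=1+(z-1)s^r$ is the polynomial $Z$ of a single group of size $r$, which we denote by $C_1$.

We claim that $yc_i-c_{i+1}$ is $(i+1)r$-positive for all $i\ge0$. For $i=0$ it equals
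\[
(z-1)\,s\big((p+s)^{r-1}-s^{r-1}\big).
\]
For $i\ge1$, take an edge $g=uv$ of $C_{i+1}$. Delete the $r-1$ private coordinates of $v$ and contract $g$. The result is $C_i$, where for $i=1$ the remaining edge becomes a private coordinate. Let $E'$ be the restriction of a pattern $E$ to the coordinates of $C_i$. Then
\begin{equation}\label{EqPointwise}
\delta_{C_{i+1}}(E)\le\delta_{C_{i+1}}(E'+g)+\mathbf 1_{g\notin E}=\delta_{C_i}(E')+\mathbf 1_{g\notin E}.
\end{equation}
The inequality holds because removing erasures cannot lower the deficiency, while erasing $g$ lowers it by at most one. The equality follows from Lemma \ref{LemClean}. If the right side of (\ref{EqPointwise}) is used as the exponent of $z$, the weights add up to $(p+s)^{r-1}yc_i$. So (\ref{EqPointwise}) proves the claim.

Now
\[
y^bc_{a-b}-c_a=\sum_{i=a-b}^{a-1}y^{a-1-i}\,(yc_i-c_{i+1})
\]
is $ar$-positive, since $(a-1-i)+(i+1)r\le ar$. In the same way $y^bc_0-c_b$ is $br$-positive. As $\eta$ is a monomial of degree $r$, both terms on the right of (\ref{EqCycleId}) are $(a+b)r$-positive. \qed

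\section{Proof of Theorem \ref{ThmNone}}\label{AppNone}
Here $n-k=r+4$. Suppose a code minimizes both counts. By Theorem \ref{ThmGraphBound} and Proposition \ref{PropCode}, some loopless multigraph $G$ with $7$ vertices and $11$ edges minimizes both $D_G(r-1,6)$ and $D_G(r+4,1)$. There are finitely many such multigraphs, so the estimates below are uniform in $G$.

{\bf Step 1.} By (\ref{EqDef}), a pattern of size $r-1\ge2$ has deficiency at least $6$ exactly when it consists of private coordinates of a single vertex. Hence $D_G(r-1,6)=0$ if and only if all degrees are at least $3$. A $7$-cycle with four chords covering all vertices has this property. So the minimum is zero, and $G$ has degrees $4,3,3,3,3,3,3$.

{\bf Step 2.} The multigraph $G$ maximizes the number of patterns of size $r+4$ and deficiency zero. Setting $z=0$ in (\ref{EqExpansion}), this number is $\sum_{h=0}^7A_h(G)$, where
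\[
A_h(G)=\sum_{|U|=h}\sum_T(-1)^{h-|T|}\binom{(7-h)(r+1)-11+m(U)}{r+4-|T|}.
\]
The terms $A_0$ and $A_1$ do not depend on $G$. For $h\in\{2,3\}$ put $B_h=\binom{(7-h)(r+1)-11}{r+4}$. Taking ratios of binomial coefficients shows that, as $r\to\infty$,
\begin{equation}\label{EqAsym}
\sum_{i\ge h}A_i(G)=(-1)^hB_h\left(\sum_{|U|=h}\Big(\frac{7-h}{6-h}\Big)^{m(U)}\sum_T\Big(\frac{-1}{6-h}\Big)^{|T|}+o(1)\right).
\end{equation}
The terms with $i>h$ are exponentially smaller than $B_h$ and are absorbed in the error.

For $h=2$, a pair of vertices joined by $m$ edges contributes $(5/4)^m(1-m/4)$ to the sum over $U$. This equals $1-m/16$ for $m=0,1$, and it is strictly smaller than $1-m/16$ for $2\le m\le11$. So the sum is largest exactly for simple graphs. Hence $G$ is simple when $r$ is large.

All simple graphs have the same value of $A_2$, so we pass to $h=3$. A triple spanning $m=0,1,2,3$ edges contributes $1,\frac89,\frac{64}{81},\frac{64}{81}$ respectively. These values can be written as
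\[
1-\frac m9+\frac1{81}\left(\binom m2+7\cdot\mathbf 1_{m=3}\right).
\]
The sum of $m$ over all triples does not depend on $G$, and the sign in (\ref{EqAsym}) is negative. So for large $r$, the graph $G$ minimizes
\[
\sum_v\binom{\deg v}{2}+7\cdot(\text{number of triangles})
\]
among simple graphs. By Step 1 the first sum equals $24$ for $G$. For $K_{3,4}$ with one edge removed, the whole expression equals $25$. Therefore $G$ has no triangle.

{\bf Step 3.} The four neighbors of the vertex of degree $4$ are pairwise nonadjacent, and each has degree $3$. So $G$ has at least $12$ edges, a contradiction. \qed

\end{document}
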